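# THE OVERLAP THRESHOLD FOR ESCAPING LOCAL MINIMIZERS IN SUBSPACE PENALIZED SPARSE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace penalized sparse learning (SPL) was proposed for localizing $k$ correlated EEG/MEG sources from data of rank $r$. Its main guarantee states that a wrong basic solution containing $k-r$ correct sources is not a local minimizer. We show that this is false, and we determine what replaces it. We use the noiseless scalar model with $r<k$, sources in general position, a full-spark leadfield, and a small smoothing parameter. For every such source matrix and every number $m>k$ of sensors, some leadfield has a spurious strict local minimizer with $k-r$ correct sources. If a basic solution misses only $u$ sources, where $1\le u<r$, it is not a local minimizer once
$$m>k+\sqrt{\kappa\,(k-r)(k-r+u)},$$
where $\kappa$ measures the source correlation. For $m\ge k+u$, the resulting limit on $\kappa$ is optimal up to an absolute constant. For fixed $m\ge k+2$, the spurious minimizers also occur for Gaussian leadfields, with probability tending to one as the number of voxels grows.

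***Index Terms*—** EEG/MEG source imaging, joint sparse recovery, subspace penalty, M-SBL, local minimizers

## 1. INTRODUCTION

EEG and MEG record brain activity through $m$ sensors outside the head. With $n$ candidate sources of known orientation and $N$ snapshots, the noiseless measurements are
$$Y=AX_*,\qquad A\in\mathbb R^{m\times n},\quad X_*\in\mathbb R^{n\times N}.\tag{1}$$
The leadfield $A$ is known, and $X_*$ has $k$ nonzero rows. Linear dependence among the sources lowers the rank $r$ of $X_*$ below $k$, and MUSIC then no longer applies directly.

Yoo, Kim, Im and Ye [1] addressed this case by placing a subspace penalty inside multiple sparse Bayesian learning (M-SBL) [2, 3]. Their Theorem 2.2(2), stated without proof, says that $k-r$ correct indices suffice to escape a wrong solution. They conclude that the escape is unaffected by ill-conditioning of the sources.

The number $k-r$ comes from compressive MUSIC and subspace-augmented MUSIC, which complete a support from $k-r$ indices *known* to be correct [4, 5]. A rank test can select correct indices from a candidate support that contains $k-r+1$ of them [6]. These results do not concern local minimizers. The known conditions that exclude spurious minimizers of the Bayesian cost assume orthogonal sources [2] or widely separated magnitudes [3], and a first-order test at basic solutions appears in [7]. The later paper [8] develops a Schatten-$p$ version of SPL and reports numerical escapes at overlap $k-r$.

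This paper determines how far the guarantee of [1] can go. For sources in general position, overlap $k-r$ is insufficient however many sensors are used. Overlap $k-r+1$ is sufficient when there are enough sensors, and we find the order of the number required in the worst case. This number grows with the source correlation even when only one source is missing.

## 2. LOCAL MINIMIZERS OF THE SUBSPACE PENALTY

### 2.1. SPL: A Review

Write $\mathbf a_i$ for the columns of $A$, $\mathbf x^i$ for the rows of $X$, and $R(\cdot)$ for the range. Let $S=\operatorname{supp}X_*$. We assume that $A_S$ has full column rank and that
$$\Delta:=k-r\ge1 .$$
Let $Q$ be an orthonormal basis of $R(Y)^\perp$, and put $B=Q^\top A$, with columns $\mathbf b_i$. Dividing $X$ and $Y$ by $\sqrt N$ removes the factor $N$ from the cost in [1]. Noiseless SPL then minimizes, subject to $AX=Y$,
$$g_\epsilon(X)=\inf_{\gamma\ge0}\ \sum_i\frac{\|\mathbf x^i\|^2}{\gamma_i}+\rho_\epsilon(\gamma),\qquad \rho_\epsilon(\gamma)=\log|B\Gamma B^\top+\epsilon I|.\tag{2}$$
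Here $\Gamma=\operatorname{diag}(\gamma)$ and $0/0=0$. Taking $Q=I$ gives M-SBL.

A feasible $X$ with support $\Omega$ is *basic* if $A_\Omega$ has full column rank. Its *overlap* is $T=\Omega\cap S$, and its *missing set* is $J=S\setminus\Omega$. We write $h=|T|$ and $u=|J|$. A basic solution differs from $X_*$ exactly when $u\ge1$.

The leadfield has *full spark* if any $m$ columns are independent. The sources are in *general position* if any $r$ nonzero rows of $X_*$ are independent, as in [5].

We call $\Omega$ a *trap* if $|\Omega|=m>k$ and there is a basic solution with support $\Omega$ that is a strict local minimizer for all sufficiently small $\epsilon>0$. Every trap constructed below also supports a strict local minimizer of $\|Y-AX\|_F^2+\lambda g_\epsilon(X)$ for all small $\lambda,\epsilon>0$.

In this notation, [1, Theorem 2.2(2)] asserts that a basic solution is not a local minimizer for small $\epsilon$ if
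$$\delta^L_{2k-r+1}(A)<1,\quad k<|\Omega|\le m,\quad \operatorname{rank}B_\Omega\le m-r,\quad h\ge k-r.\tag{3}$$
The restricted isometry condition $\delta_s^L(A)<1$ means that any $s$ columns are independent. The rank condition always holds, since $B$ has $m-r$ rows.

### 2.2. Overlap $k-r$ Is Not Enough

**Theorem 2.1** *Let $1\le r<k<m$, and fix sources in general position. Let $T\subset S$ with $1\le h\le k-r$, and let $n\ge m+k-h$.*

1. *There is a full-spark $A$ with a set $\Omega$ of overlap $T$ that is a trap for both SPL and M-SBL. The true columns $A_S$ may be any prescribed matrix of full column rank.*
2. *Suppose that $h=k-r$, $n=m+r$ and $m>hr$. Given $s$ and $\delta>sr/(m-hr)$, one can instead choose $A$ so that its two-sided restricted isometry constant of order $s$ is below $\delta$.*

For $h=k-r$ and $m\ge2k-r+1$, these traps satisfy all of (3). Part 2 shows that no fixed positive bound on the isometry constant of order $2k-r+1$ repairs the assertion.

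A small instance has two coherent sources, so that $k=2$ and $r=1$:
$$A=\begin{bmatrix}4&0&0&0&-3\\0&1&0&0&1\\0&0&1&0&1\\0&0&0&1&1\end{bmatrix},\qquad X_*=(1,0,0,0,1)^\top .$$
The solution $(\tfrac14,1,1,1,0)^\top$ satisfies (3). Lemmas 3.1 and 3.2 below show that it is a strict local minimizer for all small $\epsilon$.

### 2.3. Theoretical Result on Larger Overlaps

For $i\in T$, let $C_i$ be the Gram matrix of the normalized rows $\mathbf x_*^l/\|\mathbf x_*^l\|$, $l\in J\cup\{i\}$. Define
$$\kappa=\max_{i\in T}\ 1/\lambda_{\min}(C_i)\ \in[1,\infty].\tag{4}$$
For sources in general position, $\kappa$ is finite exactly when $h\ge k-r+1$.

**Theorem 2.2** *Let $X\ne X_*$ be a basic solution with $T\neq\emptyset$ and $\kappa<\infty$. If*
$$|\Omega|>k+\sqrt{\kappa\,\Delta(\Delta+u)},\tag{5}$$
*then for all sufficiently small $\epsilon>0$, the SPL penalty strictly decreases as $X$ starts to move straight toward $X_*$. In particular, $X$ is not a local minimizer. Condition (5) holds whenever $\delta^L_s(A)<1$ for some $s$ exceeding its right side.*

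Thus $k-r+1$ is the exact overlap threshold. For a full-spark leadfield we may take $s=m$, so a trap requires
$$\kappa\ \ge\ \kappa_0:=\frac{(m-k)^2}{\Delta(\Delta+u)} .$$
The next theorem shows that this limit has the correct order in all parameters simultaneously.

**Theorem 2.3** *Let $1\le u<r<k$, $m\ge k+u$ and $n\ge m+u$. There are sources in general position and a full-spark leadfield for which SPL has a trap with overlap $h=k-u$ and*
$$\kappa<35+120\,\kappa_0 .$$
*There is also such an instance in which M-SBL has a trap with overlap $h$ and $\kappa<3+24(m-k)^2/(uh)$.*

The smallest $\kappa$ that permits an SPL trap therefore lies between $\max(1,\kappa_0)$ and $155\max(1,\kappa_0)$. For $r\ge2$, even $k-1$ correct indices do not make the escape independent of conditioning.

The subspace penalty does give a real advantage. Suppose that $uh>24\Delta(\Delta+u)$ and $m$ is large. Then the M-SBL trap of Theorem 2.3 satisfies (5), so SPL has a descent direction at that same solution.

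### 2.4. Extension to Random Leadfields and Other Penalties

The traps do not require a specially designed leadfield.

**Theorem 2.4** *Fix the sources, $T$ and $m$ as in Theorem 2.1, or as in the SPL instance of Theorem 2.3, with $m\ge k+2$. Let $A$ have independent standard Gaussian entries. As $n\to\infty$, the probability that SPL has a trap with overlap $T$ tends to one.*

We next consider other penalties. Let $\Sigma=A\Gamma A^\top$ be invertible, and let $\mu_1,\dots,\mu_r$ be the nonzero eigenvalues of $Y^\top\Sigma^{-1}Y$. Define
$$\mathcal L_\varphi(\gamma)=\log|\Sigma|+\sum_{l=1}^r\varphi(\mu_l).\tag{6}$$
After $X$ is eliminated at $\epsilon=0$, M-SBL is the case $\varphi(\mu)=\mu$. By Jacobi's complementary minor identity, SPL is the case $\varphi(\mu)=\mu+\log\mu$, up to an additive constant.

**Theorem 2.5**

1. *Each SPL trap constructed above remains a strict local minimizer when $\rho_\epsilon$ is replaced by the Schatten penalty $\operatorname{Tr}(B\Gamma B^\top)^{p/2}$ of [8], for all sufficiently small $p>0$.*
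2. *Let $\varphi$ be smooth on $(0,\infty)$. Suppose that $\mu\varphi'(\mu)$ has positive derivative and takes the value $m/r$. Under the assumptions of Theorem 2.1, there is a full-spark $A$ for which $\mathcal L_\varphi$ has a strict local minimizer over $\gamma\ge0$ with $m$ nonzero entries and overlap $T$.*

## 3. PROOFS

### 3.1. A Certificate for Traps

Let $A_\Omega$ be invertible, let $\gamma^0\ge0$ have support $\Omega$, and put $\Sigma=A\Gamma^0A^\top$. Define the quadratic form
$$q(\mathbf a)=\mathbf a^\top Q(Q^\top\Sigma Q)^{-1}Q^\top\mathbf a-\|Y^\top\Sigma^{-1}\mathbf a\|^2 .\tag{7}$$
We call $\Omega$ *certified* if $A_\Omega^{-1}Y$ has no zero row and, for some such $\gamma^0$,
$$q(\mathbf a_i)=0\quad(i\in\Omega),\qquad q(\mathbf a_j)>0\quad(j\notin\Omega).$$
This is a strict form of the first-order tests in [1, 7].

The first term of (7) is the minimum of $(\mathbf a-\mathbf y)^\top\Sigma^{-1}(\mathbf a-\mathbf y)$ over $\mathbf y\in R(Q)^\perp$. Hence certification is preserved when we multiply $A$ on the left by an invertible matrix, rescale $Y$, rescale columns outside $S$, or append columns with $q>0$. It depends on $Y$ only through $YY^\top$, so in constructions we may take $N=r$.

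**Lemma 3.1** *A certified set is a trap. It stays certified, with a nearby form $q$, under small perturbations of $A$ and of the nonzero rows of $X_*$ that preserve the rank $r$.*

*Proof.* We use the passage between $X$ and $\gamma$ from [3]. Put
$$F(X,\gamma)=\lambda^{-1}\|Y-AX\|_F^2+\sum_i\|\mathbf x^i\|^2/\gamma_i+\rho_\epsilon(\gamma).$$
For $\lambda=0$, the first term means the constraint $AX=Y$. For $\gamma$ near $\gamma^0$, the unique minimizer in $X$ is $X(\gamma)=\Gamma A^\top(\lambda I+A\Gamma A^\top)^{-1}Y$. The minimum is
$$L(\gamma)=\operatorname{Tr}Y^\top(\lambda I+A\Gamma A^\top)^{-1}Y+\rho_\epsilon(\gamma).$$
This function is smooth in $\gamma$ and all parameters near $\gamma=\gamma^0$, $\lambda=\epsilon=0$. At that point, $\partial_jL=q(\mathbf a_j)$.

By the Cauchy–Binet formula, $\rho_\epsilon$ is the logarithm of a polynomial with nonnegative coefficients. It is therefore convex in the variables $\log\gamma_i$. On the face $\operatorname{supp}\gamma=\Omega$, at $\lambda=0$, the first term of $L$ is $\sum_{i\in\Omega}\|(A_\Omega^{-1}Y)^i\|^2/\gamma_i$. So the Hessian of $L$ in the logarithmic variables is positive definite on that face.

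For all nearby parameters, the implicit function theorem now gives a nearby critical point $\hat\gamma$ on the face, with positive definite Hessian and with $\partial_jL>0$ off $\Omega$. This proves persistence. It also shows that $\hat\gamma$ is a strict local minimizer of $L$ over $\gamma\ge0$.

Now let $\epsilon>0$. Certification forces every $\mathbf b_i\neq0$, so $\rho_\epsilon$ is coercive and strictly increasing in each variable. The infimum in (2) is thus attained at some $\gamma(X)$ with the same support as $X$. Strict convexity in $\log\gamma$ makes this minimizer unique.

The map $X\mapsto\gamma(X)$ is continuous. Indeed, $g_\epsilon$ is an infimum of continuous functions over $\gamma>0$, so it is upper semicontinuous. The objective in (2) is jointly lower semicontinuous. Hence, if $X_\nu\to X$, the sequence $\gamma(X_\nu)$ is bounded and each of its limit points is a minimizer for $X$.

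The point $\hat X=X(\hat\gamma)$ has support $\Omega$. For $\gamma$ near $\hat\gamma$ we have $F(\hat X,\gamma)\ge L(\gamma)\ge F(\hat X,\hat\gamma)$, so convexity gives $\gamma(\hat X)=\hat\gamma$. For $X$ near $\hat X$, it follows that
$$F(X,\gamma(X))\ge L(\gamma(X))\ge L(\hat\gamma)=F(\hat X,\hat\gamma).$$
Equality throughout forces $\gamma(X)=\hat\gamma$ and then $X=\hat X$. ∎

**Lemma 3.2** *Let $H\in\mathbb R^{m\times r}$ have unit rows and orthogonal columns of squared norms $\nu_l>1$. Put $\Lambda=\operatorname{diag}(\sqrt{1-1/\nu_l})$ for SPL and $\Lambda=I$ for M-SBL. If $\Sigma=I$ and $Y=H\Lambda$, then*
$$q(\mathbf a)=\|\mathbf a\|^2-\|H^\top\mathbf a\|^2 .\tag{8}$$
*In particular, $q$ vanishes on the coordinate vectors.*

*Proof.* For M-SBL this is immediate. For SPL, $I-QQ^\top=H\operatorname{diag}(1/\nu_l)H^\top$. Adding $YY^\top$ gives $HH^\top$. ∎

We also use real harmonic frames [9]. For $1\le d<h$, there is an $h\times d$ matrix $H_{h,d}$ with unit rows and $H_{h,d}^\top H_{h,d}=(h/d)I$. Its columns are
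$$\sqrt{2/d}\,\cos(2\pi li/h),\qquad \sqrt{2/d}\,\sin(2\pi li/h),\qquad 1\le l\le\lfloor d/2\rfloor,$$
indexed by $i=1,\dots,h$, together with the constant column $1/\sqrt d$ when $d$ is odd.

There is a vector $\mathbf v$ orthogonal to these columns with
$$\|\mathbf v\|_\infty\le1,\qquad\|\mathbf v\|^2\ge h/2.\tag{9}$$
Take $v_i=1$ for even $d$, and $v_i=\cos(\pi(d+1)i/h)$ for odd $d$.

### 3.2. Proof of Theorem 2.1

Index the coordinates of $\mathbb R^m$ by $\Omega$, and suppose that $1\in T$. Let $H$ be $H_{m,r}$ multiplied on the right by an orthogonal matrix, chosen so that its first row is $\mathbf x_*^1/\|\mathbf x_*^1\|$.

Choose vectors $\mathbf y_j\in\mathbb R^r$, $j\in J$, such that
$$\sum_{j\in J}\mathbf y_j\mathbf x_*^j=I_r,\qquad \mathbf x_*^1\mathbf y_j\ne0\quad(j\in J).$$
To find them, note that $|J|\ge r$. The dual basis of any $r$ rows in $J$, padded with zeros, satisfies the first condition. By general position, it satisfies the second condition on those $r$ indices. A generic affine combination of these choices satisfies both.

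Put $\beta_{ij}=\mathbf x_*^i\mathbf y_j$. Let $c_1=t$, and let $c_i=1/t$ for the other $i\in T$. Define
$$\mathbf a_i=c_i\mathbf e_i\ \ (i\in T),\qquad \mathbf a_i=\mathbf e_i\ \ (i\in\Omega\setminus T),$$
$$\mathbf a_j=H\mathbf y_j-\sum_{i\in T}c_i\beta_{ij}\mathbf e_i\quad(j\in J).$$
Then $AX_*=H$.

For this $H$, the matrix $\Lambda$ of Lemma 3.2 is scalar. For either method we can therefore choose $\gamma^0$ so that $\Sigma$ is scalar and $q$ is a positive multiple of (8). Since $(I-HH^\top)H=(1-m/r)H$ and (8) vanishes at $\mathbf e_1$,
$$\|\mathbf a_j\|^2-\|H^\top\mathbf a_j\|^2=2t\Big(\frac mr-1\Big)\frac{\beta_{1j}^2}{\|\mathbf x_*^1\|}+O(1)\qquad(t\to\infty).$$
This is positive for every $j\in J$ when $t$ is large. Hence $\Omega$ is certified for both methods.

Append further columns near some $\mathbf a_j$, and perturb $A$ to full spark using Lemma 3.1. An invertible left multiplication then sends $A_S$ to the prescribed matrix. This proves part 1.

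For part 2, start from the unperturbed construction. Let $H_F$ consist of the rows of $H$ in $\Omega\setminus T$, and let $\Pi$ be the orthogonal projector onto $R(H_F)$. Since $H_F^\top H_F\succeq(m/r-h)I$, every diagonal entry of $\Pi$ is at most $r/(m-hr)$. Moreover,
$$R(A_S)=\operatorname{span}\{\mathbf e_i:i\in T\}\oplus R(H_F)$$
has dimension $k$.

Apply a linear map that orthonormalizes $A_S$ within this subspace and multiplies its orthogonal complement by $M$. Then divide the columns outside $S$ by $M$. Certification is preserved. As $M\to\infty$, the Gram matrix of $A$ tends to $\operatorname{diag}(I_k,I-\Pi)$. Any principal submatrix of $\Pi$ of order at most $s$ has norm at most $sr/(m-hr)$. Take $M$ large and perturb to full spark. ∎

### 3.3. Proof of Theorem 2.2

Rows with $\mathbf b_i=0$ are unpenalized in (2). We omit them from the sums below, which amounts to setting $1/\gamma_i=0$. Let $\gamma$ attain (2) at $X$, and define
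$$\Psi=(B\Gamma B^\top+\epsilon I)^{-1},\qquad z_i=\mathbf b_i^\top\Psi\mathbf b_i .$$
Stationarity gives $\tau_i:=\|\mathbf x^i\|^2/\gamma_i=\gamma_iz_i$ for $i\in\Omega$. These numbers are diagonal entries of $\Gamma^{1/2}B^\top\Psi B\Gamma^{1/2}\preceq I$, so $\gamma_i\ge\|\mathbf x^i\|^2$.

The matrix $B_\Omega\operatorname{diag}(\|\mathbf x^i\|^2)B_\Omega^\top$ has rank $|\Omega|-r$. Let $\sigma$ be its smallest positive eigenvalue. Also, $BX_*=0$ implies $\operatorname{rank}B_T\le\operatorname{rank}B_S\le\Delta$. Therefore
$$\sum_{i\in\Omega}\tau_i\ge(|\Omega|-r)\frac{\sigma}{\sigma+\epsilon},\qquad\sum_{i\in T}\tau_i\le\Delta .\tag{10}$$

Put $X_t=X+t(X_*-X)$. In (2), keep $\gamma$ fixed on $\Omega$ and use $\gamma_j=t\|\mathbf x_*^j\|/\sqrt{z_j}$ on $J$. Concavity of the log determinant gives
$$g_\epsilon(X_t)\le g_\epsilon(X)+2t\Big(\Theta-\sum_{i\in\Omega}\tau_i\Big)+O(t^2),\tag{11}$$
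where
$$\Theta=\sum_{i\in T}\frac{\langle\mathbf x^i,\mathbf x_*^i\rangle}{\gamma_i}+\sum_{j\in J}\|\mathbf x_*^j\|\sqrt{z_j}.$$

We now bound $\Theta$. Let $E$ be the span of the missing rows, which are independent because $\kappa<\infty$. For $i\in T$, write
$$\mathbf x_*^i=\sum_{j\in J}\beta_{ij}\mathbf x_*^j+\mathbf n_i,\qquad\mathbf n_i\perp E .$$
Definition (4) gives
$$\|\mathbf x_*^i\|^2+\sum_{j\in J}\beta_{ij}^2\|\mathbf x_*^j\|^2\le\kappa\|\mathbf n_i\|^2.\tag{12}$$
Applying $A_\Omega^\dagger$ to (1) shows that $\mathbf x^i-\mathbf x_*^i\in E$. Hence $\mathbf x^i=\mathbf n_i+\mathbf p_i$ with $\mathbf p_i\in E$.

Multiply (1) by the vector of $E$ dual to $\mathbf x_*^j$. This gives
$$\mathbf a_j+\sum_{i\in T}\beta_{ij}\mathbf a_i\in R(Y)\qquad(j\in J).\tag{13}$$
Thus $\mathbf b_j=-\sum_{i\in T}\beta_{ij}\mathbf b_i$, and consequently $z_j\le\sum_{i\in T}\beta_{ij}^2/\gamma_i$.

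Set $\alpha^2=\sum_{i\in T}\|\mathbf n_i\|^2/\gamma_i$ and $\zeta^2=\sum_{i\in T}\|\mathbf p_i\|^2/\gamma_i$. By (10), $\alpha^2+\zeta^2\le\Delta$. The Cauchy–Schwarz inequality and (12) yield
$$\begin{aligned}\Theta&\le\alpha^2+\zeta\Big(\sum_{i\in T}\frac{\|\mathbf x_*^i\|^2}{\gamma_i}\Big)^{1/2}+\sqrt u\,\Big(\sum_{i\in T}\sum_{j\in J}\frac{\beta_{ij}^2\|\mathbf x_*^j\|^2}{\gamma_i}\Big)^{1/2}\\&\le\alpha^2+\sqrt{(\zeta^2+u)\,\kappa\,\alpha^2}\\&\le\Delta+\sqrt{\kappa\Delta(\Delta+u)} .\end{aligned}$$
Under (5), the last quantity is less than $|\Omega|-r$. By (10), the coefficient of $t$ in (11) is then negative for all small $\epsilon$.

Finally, (13) puts $\mathbf a_j$ in $R(A_\Omega)$. So the columns in $\Omega\cup\{j\}$ are dependent, and $\delta_s^L(A)<1$ forces $|\Omega|\ge s$. ∎

### 3.4. Proof of Theorem 2.3

Put $d=r-u\ge1$, so that $h=d+\Delta$. Label the missing sources $j=1,\dots,u$. The set $\Omega\setminus T$ has $f=m-h$ elements, where $2u\le f\le2(m-k)$. Split it into groups $F_1,\dots,F_u$ of sizes $f_j\ge2$ that differ by at most one.

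We build a matrix $H$ as in Lemma 3.2, with rows $H^i$ indexed by $\Omega$. Every row in $F_j$ is $\mathbf e_j^\top$. The rows in $T$, and vectors $\mathbf w_j\in\mathbb R^m$ supported on $T$, are chosen below. Set
$$A_\Omega=I,\qquad\mathbf a_j=\mathbf 1_{F_j}+\mathbf w_j,\qquad\mathbf x_*^j=\mathbf e_j^\top\Lambda\quad(j\in J),$$
$$\mathbf x_*^i=\Big(H^i-\sum_{j=1}^u\mathbf w_j(i)\,\mathbf e_j^\top\Big)\Lambda\quad(i\in T).$$
Then $Y=H\Lambda$. By Lemma 3.2, $\Omega$ is certified if $\|H^\top\mathbf a_j\|<\|\mathbf a_j\|$ for every $j\in J$.

The missing rows are orthogonal. If $\theta_i$ is the angle between $\mathbf x_*^i$ and their span, then $\lambda_{\min}(C_i)=1-\cos\theta_i$. Hence
$$\kappa\le2+2\max_{i\in T}\cot^2\theta_i.\tag{14}$$

**First construction.** Let the rows in $T$ form the matrix $[\,0\ \ H_{h,d}\,]$. Take $\mathbf w_j=f_j\mathbf v/\|\mathbf v\|$, with $\mathbf v$ from (9). The columns of $H$ are orthogonal, with squared norms $f_j$ and $h/d$. We have
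$$H^\top\mathbf a_j=f_j\mathbf e_j,\qquad\|\mathbf a_j\|^2=f_j+f_j^2,$$
so $\Omega$ is certified. Moreover,
$$\sum_j\mathbf w_j(i)^2\le\frac2h\sum_jf_j^2\le\frac{3f^2}{uh}\le\frac{12(m-k)^2}{uh}.$$

For M-SBL, this bounds $\cot^2\theta_i$, and (14) gives $\kappa\le2+24(m-k)^2/(uh)$. For SPL, the last $d$ entries of $\Lambda$ equal $\sqrt{\Delta/h}$ and the others are at most one. Thus $\cot^2\theta_i\le12(m-k)^2/(u\Delta)$. If $\Delta<4u$, this gives $\kappa\le2+120\kappa_0$.

**Second construction.** Suppose that $\Delta\ge4u$. Put $t=\lfloor\Delta/(2u)\rfloor$, so that $t\ge2$ and $t\ge\Delta/(3u)$.

If $d\ge2$, use $d$ rows of $T$ to place $H_{d,d-1}$ in the last $d-1$ coordinates. In every case, at least $\Delta$ rows of $T$ remain. Among them, for each $j\le u$ and each sign, take $t$ copies of
$$(\mathbf e_{u+1}\pm\mathbf e_j)^\top/\sqrt2 .$$
Set any other rows to $\mathbf e_{u+1}^\top$. The columns of $H$ are orthogonal and have squared norms greater than one. In particular, $\nu_{u+1}\ge\Delta/2\ge2$.

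Let $\mathbf w_j$ be $-f_j/t$ times the restriction of the $j$th column of $H$ to $T$. Then $H^\top\mathbf a_j=0$, so $\Omega$ is certified. Since $f_j\le(m-k)/u+2$,
$$\cot^2\theta_i\le2\max_j\Big(1+\frac{f_j}t\Big)^2\le2\Big(2+\frac{3(m-k)}\Delta\Big)^2\le16+45\kappa_0 .$$
Hence $\kappa\le34+90\kappa_0$.

In either construction, append columns near some $\mathbf a_j$. Then use Lemma 3.1 to perturb $A$ to full spark and the sources to general position. A small enough perturbation increases $\kappa$ by less than one. ∎

### 3.5. Proof of Theorem 2.4

Take a certified full-spark instance with true columns $C$ and with remaining basis columns $\mathbf u_1,\dots,\mathbf u_f$. The set $\{q>0\}$ is open and nonempty, so it contains some $\mathbf w\notin R(C)$. Choose a hyperplane $V\supset R(C)$ that does not contain $\mathbf w$.

By Lemma 3.1, there are disjoint balls $O_l$ around the $\mathbf u_l$ and a constant $c$ with the following property. Any choice of one column from each ball gives a certified instance whose form is positive on
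$$W=\{\mathbf x+t\mathbf w:\ \mathbf x\in V,\ |t|>c\|\mathbf x\|\}.$$
The balls are disjoint from $W$, because the form vanishes on the chosen columns. Additional columns in $W$ preserve certification.

Condition on the Gaussian matrix $A_S$, which almost surely has full column rank. For a unit vector $\omega\perp R(A_S)$, choose an isomorphism $V\to\omega^\perp$ that sends $C$ to $A_S$. Extend it to a map $M_\omega$ on $\mathbb R^m$ by $\mathbf w\mapsto\omega/n$.

For a standard Gaussian column $\mathbf a$, write $M_\omega^{-1}\mathbf a=\mathbf x+t\mathbf w$. Then $\mathbf x$ is a nondegenerate Gaussian vector on $V$ whose law does not depend on $n$, and $t\sim\mathcal N(0,n^2)$ is independent of it. Therefore
$$n\Pr(M_\omega^{-1}\mathbf a\in O_l)\to p_l>0,\qquad n\Pr(M_\omega^{-1}\mathbf a\notin W)\to p_0<\infty .$$

Let $\mathcal E_\omega$ be the event that, among the $n-k$ transformed columns outside $S$, exactly one lies in each $O_l$ and all the others lie in $W$. This event produces the required trap. The Poisson limit of the multinomial distribution gives
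$$\Pr(\mathcal E_\omega)\to p_*=e^{-p_0}\prod_{l=1}^fp_l>0 .$$
We can choose the maps $M_\omega$ to differ by rotations fixing $R(A_S)$, so that $p_*$ is the same for every $\omega$.

Since $m\ge k+2$, we may fix any number $K$ of pairwise nonparallel vectors $\omega$. The condition $M_\omega^{-1}\mathbf a\notin W$ implies $|\omega^\top\mathbf a|\le c'\|\mathbf a\|/n$. For two nonparallel vectors, both conditions hold with probability $O(n^{-2})$. The counts for the $K$ vectors thus converge jointly to independent Poisson variables.

The conditional probability of having no trap consequently has upper limit at most $(1-p_*)^K$. Let $K\to\infty$, and then average over $A_S$ by dominated convergence. ∎

### 3.6. Proof of Theorem 2.5

For part 1, put $s=p/2$ and replace $\gamma$ by $\gamma/s$. Up to a positive factor and an additive constant, the cost becomes (2) with penalty
$$s^{-1-s}\big(\operatorname{Tr}(B\Gamma B^\top)^s-(m-r)\big).$$
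As $s\to0$, this converges to $\rho_0$ near $\gamma^0$, together with its first two derivatives. It is continuous, coercive and strictly increasing. It is also convex in $\log\gamma$ for $0<s<1$, because
$$\operatorname{Tr}Z^s=\frac{s\sin\pi s}{\pi}\int_0^\infty\log|I+tZ|\;t^{-s-1}\,dt\qquad(Z\succeq0).$$
The proof of Lemma 3.1 uses only these properties of the penalty.

For part 2, use the instance of Section 3.2, in which $Y=H$. Let $\mu\varphi'(\mu)=m/r$, and choose $\gamma^0$ so that $\Sigma=(m/(r\mu))I$. All $\mu_l$ then equal $\mu$. The derivative $\partial_j\mathcal L_\varphi$ is a positive multiple of (8) at $\mathbf a_j$, so it vanishes on $\Omega$ and is positive elsewhere.

On the face $\Omega$, replace $\gamma_i$ by $\gamma_ie^{td_i}$, and let $D=\operatorname{diag}(d_i)$. The term $\log|\Sigma|$ is linear in $t$. Let $\Pi=(r/m)HH^\top$, an orthogonal projector with constant diagonal $r/m$. The second derivative of $\mathcal L_\varphi$ at $t=0$ is
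$$\mu\varphi'(\mu)\operatorname{Tr}(\Pi D^2)+\mu^2\varphi''(\mu)\|\Pi D\Pi\|_F^2 .$$
We have $\|\Pi D\Pi\|_F^2\le\operatorname{Tr}(\Pi D^2)$, and both $\varphi'(\mu)$ and $\varphi'(\mu)+\mu\varphi''(\mu)$ are positive. The second derivative is therefore positive for $D\ne0$. As in Lemma 3.1, $\gamma^0$ is a strict local minimizer, and it persists when $A$ is perturbed to full spark. ∎

## 4. CONCLUSIONS

For noiseless scalar sources in general position, the overlap threshold for basic solutions of SPL is $k-r+1$. At overlap $k-r$, no number of sensors excludes traps, and the same holds for M-SBL and the costs covered by Theorem 2.5. At larger overlaps, the correlation that SPL tolerates is of order $\max(1,\kappa_0)$, where $\kappa_0=(m-k)^2/(\Delta(\Delta+u))$, provided $m\ge k+u$.

These results concern the existence of local minimizers. They do not estimate how often an iteration reaches one, so they are consistent with the simulations in [1, 8]. Non-basic solutions and sources with unknown dipole orientation are not treated here.

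## 5. REFERENCES

[1] J. J. Yoo, J. Kim, C.-H. Im, and J. C. Ye, "Neuroelectromagnetic imaging of correlated sources using a novel subspace penalized sparse learning," in *Proc. IEEE Int. Symp. on Biomedical Imaging*, 2013.

[2] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. on Signal Processing*, vol. 55, no. 7, pp. 3704–3716, 2007.

[3] D. P. Wipf, B. D. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. on Information Theory*, vol. 57, no. 9, 2011.

[4] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. on Information Theory*, vol. 58, no. 1, 2012.

[5] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. on Information Theory*, vol. 58, no. 6, 2012.

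[6] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC with optimized partial support for joint sparse recovery," in *Proc. IEEE Int. Symp. on Information Theory*, 2011.

[7] D. P. Wipf and B. D. Rao, "$\ell_0$-norm minimization for basis selection," in *Advances in Neural Information Processing Systems 17*, pp. 1513–1520, 2005.

[8] J. C. Ye, J. M. Kim, and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," arXiv:1503.06679, 2015.

[9] V. K. Goyal, J. Kovačević, and J. A. Kelner, "Quantized frame expansions with erasures," *Applied and Computational Harmonic Analysis*, vol. 10, no. 3, 2001.
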